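# Storage capacity and free energy of the state-dependent synapses neural network at large threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural network whose Hebb rule retains only the patterns with an overlap above a threshold $\eta$ is treated rigorously for large $\eta$, with unbiased binary patterns and the thermodynamic limit taken first. The storage capacity, defined by extensive energy barriers between the patterns, is shown to be $\sqrt{\pi/2}\,\eta^{-1}e^{\eta^2/2}/(4\ln\eta+3\ln\ln\eta+O(1))$. Below this window every pattern is enclosed by a barrier. Above it any two patterns are joined by a spin-flip path without an extensive barrier. The replica symmetric capacity lies inside the window. For loadings $\exp[(\gamma+o(1))\eta^2/2]$ with $0<\gamma<1$, the limit of the free energy as $\eta\to\infty$ is obtained at all temperatures. Here the replica symmetric approximation fails.

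## 1. Introduction

In the Hopfield model [1] the weakly correlated patterns produce a noise which, according to the replica method, destroys retrieval at a loading $\alpha\simeq0.138$ [2]. The state-dependent synapses (SDS) model [3, 4] suppresses this noise by dropping from the Hebb rule every pattern whose overlap with the current state is below $\eta/\sqrt N$. A mean-field calculation indicated that the capacity can then be made arbitrarily large [4]. Bollé, Shim and Van Mol [5] corrected that calculation and derived the replica symmetric (RS) equations. They also found that the RS entropy is negative and diverges with $\eta$. Their first-step breaking correction to the capacity, computed for $\eta\le1$, increases with $\eta$. This leaves open how much the network really stores when the threshold is large.

Rigorous results on this kind of capacity have mostly been lower bounds. For the Hopfield model Newman [6] proved that energy barriers surround the patterns for $\alpha\le0.056$, and larger values were reached in [7, 8, 9]; see [10] for a calculation by random duality. Recently the free energy of the Hopfield model has been identified [11], as well as that of the Ising perceptron with Gaussian patterns and a bounded potential [12]. These results do not cover the SDS energy. Moreover, a free energy does not tell whether two configurations can be connected at low energy. We know of no earlier rigorous treatment of the SDS-model.

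In this paper we settle two questions for large $\eta$. First, we locate the loading at which the barriers between the patterns disappear, up to a relative error $O(1/\ln\eta)$. This includes a converse to Newman's type of theorem, which excludes separating barriers of every shape. To this accuracy the barrier capacity equals the RS capacity. Second, we compute the free energy in the limit $\eta\to\infty$ when $2\eta^{-2}\ln\alpha\to\gamma\in(0,1)$. In this limit the patterns have the ground state energy up to $\gamma\simeq0.809$, whereas the RS spin-glass solution falls below them already at $\gamma=1-2/\pi\simeq0.363$.

Both results rest on a feature of the SDS rule. At large threshold only a tiny fraction of the patterns is switched on, so that there is an enormous choice of which ones to use. By selecting them in small batches one can make the local fields follow a controlled diffusion.

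Section 2 defines the model and states the results. Section 3 contains the proofs and the comparison with [5]. Section 4 discusses the scope of the results.

## 2. The SDS-model

The network has $N$ neurons $\sigma_i=\pm1$ and $p=\lfloor\alpha N\rfloor$ patterns $\xi^\mu$ with independent uniform entries $\pm1$. Put $x_\mu(\sigma)=N^{-1/2}\sum_i\xi_i^\mu\sigma_i$. The couplings are $J_{ij}=N^{-1}\sum_\mu\xi_i^\mu\xi_j^\mu\,\Theta(x_\mu^2-\eta^2)$. The asynchronous zero temperature dynamics does not increase the energy [4]

$$H(\sigma)=-\sum_\mu u(x_\mu(\sigma)),\qquad u(x)=\tfrac12(x^2-\eta^2)_+ .\tag{1}$$

Throughout, $g$ is a standard normal variable with density $\varphi$ and distribution function $\Phi=1-\bar\Phi$. "With high probability" refers to $N\to\infty$ at fixed $\eta$ and $\alpha$. An event is called *typical* if its probability tends to one under $\lim_{\eta\to\infty}\liminf_{N\to\infty}$.

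A *path* is a sequence of configurations in which each step flips one neuron. The barrier between two patterns is

$$B_{\mu\nu}=\frac1N\Big[\min_{\text{paths }\xi^\mu\to\xi^\nu}\ \max_{\sigma\text{ on the path}}H(\sigma)-H(\xi^\mu)\Big]\ge0 .$$

The capacity $\alpha_c(\eta)$ is the supremum of those $\alpha$ for which, for some $\varepsilon>0$, one has $\min_{\mu\ne\nu}B_{\mu\nu}\ge\varepsilon$ with high probability. Define

$$L=4\ln\eta+3\ln\ln\eta,\qquad \alpha[a]=\sqrt{\frac\pi2}\,\frac{e^{\eta^2/2}}{\eta\,(L+a)} .\tag{2}$$

In terms of $v=2\alpha\eta\varphi(\eta)$, the loading $\alpha[a]$ corresponds to $v=1/(L+a)$.

**Theorem 1.** *There is an $\eta_0$ such that the following holds for every fixed $\eta\ge\eta_0$.*

*(a) Let $0<\alpha\le\alpha[7]$ and $\delta=\bar\Phi(\sqrt L)$. With high probability, $H(\sigma)\ge H(\xi^\mu)+\delta N/(2L)$ for every $\mu$ and every $\sigma$ at Hamming distance $\lfloor\delta N\rfloor$ from $\xi^\mu$.*

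*(b) Let $\alpha\ge\alpha[-12]$. Then $\max_{\mu\ne\nu}B_{\mu\nu}\to0$ in probability as $N\to\infty$.*

*In particular $\alpha[7]\le\alpha_c(\eta)\le\alpha[-12]$.*

In case (a) the dynamics started at a pattern never makes more than a fraction $\delta=O((\eta\ln\eta)^{-2})$ of errors.

Next let $F_N(\beta)=(\beta N)^{-1}\ln\sum_\sigma e^{-\beta H(\sigma)}$ be minus the free energy per neuron, with $F_N(\infty)=-\min H/N$. Put $f_0(x)=\beta^{-1}\ln2\cosh\beta x$, which is $|x|$ for $\beta=\infty$, and

$$f_t(x)=\frac1\gamma\ln \mathbb E\,e^{\gamma f_0(x+\sqrt t\,g)},\qquad P(\beta,\gamma)=\max_{m,t\ge0}\Big\{f_t(m)-\frac{m^2+t}2\Big\}.\tag{3}$$

We have $f_t(m)\le|m|+\gamma t/2+(\gamma^{-1}+\beta^{-1})\ln2$. Hence for $0<\gamma<1$ the maximum is attained and is continuous in $\gamma$.

**Theorem 2.** *Let $\alpha=\alpha(\eta)$ satisfy $2\eta^{-2}\ln\alpha\to\gamma\in(0,1)$, and let $\varepsilon>0$.*

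*(a) For $1\le\beta\le\infty$, typically $|F_N(\beta)-P(\beta,\gamma)|\le\varepsilon$. For $0<\beta\le1$, typically $|F_N(\beta)-\beta^{-1}\ln2|\le\varepsilon$.*

*(b) At zero temperature*

$$P(\infty,\gamma)=\max\{\tfrac12,e(\gamma)\},\qquad e(\gamma)=\max_{t\ge0}\Big\{\frac1\gamma\ln\big[2\Phi(\gamma\sqrt t)\big]-\frac{1-\gamma}2\,t\Big\}.\tag{4}$$

*The function $e$ increases strictly from $1/\pi$ to $\ln2$.*

Numerically, the unique root of $e(\gamma)=1/2$ is $\gamma_*\simeq0.809$.

We use three elementary tools.

*Weights.* We have $u(x)=\max_y\{xy-V(y)\}$, where $V(0)=0$ and $V(y)=(y^2+\eta^2)/2$ for $y\ne0$. For $a\in\mathbb R^N$ write $\langle a\rangle=N^{-1}\sum_ia_i$, $\|a\|_1=\langle|a|\rangle$ and $\|a\|_2^2=\langle a^2\rangle$, with functions and products acting coordinatewise. The Euclidean norm is $|\cdot|_2$. To a vector of weights $y\in\mathbb R^p$ we attach a field and a cost,

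$$h(y)=\frac1{\sqrt N}\sum_\mu y_\mu\xi^\mu,\qquad C(y)=\frac1N\sum_\mu V(y_\mu).$$

Then

$$-H(\sigma)/N=\max_y\{\langle\sigma h(y)\rangle-C(y)\}.\tag{5}$$

*Truncation.* For $K\ge\eta$ let $u_K(x)=\max_{|y|\le K}\{xy-V(y)\}$. This function is nonnegative and $K$-Lipschitz, and $u(x)-u_K(x)=\frac12(|x|-K)_+^2$. Changing one pattern entry changes $\sum_\mu u_K(x_\mu(\sigma))$ by at most $2K/\sqrt N$. By McDiarmid's inequality, a maximum or a max-min of such sums deviates from its mean by $\varepsilon N$ with probability at most $2\exp[-\varepsilon^2N/(2\alpha K^2)]$.

*Independent patterns.* Let $\chi$ be piecewise continuous with at most quadratic growth. For a sum over $\alpha'N+O(1)$ patterns independent of $\sigma$, the central limit theorem and Bernstein's inequality give

$$\Big|\frac1N\sum_\mu\chi(x_\mu(\sigma))-\alpha'\,\mathbb E\chi(g)\Big|\le\varepsilon\tag{6}$$

except with probability exponentially small in $N$.

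For $0\le c<1$ we finally define

$$U(c)=\frac12\,\mathbb E\Big(\frac{g^2}{1-c}-\eta^2\Big)_+,\qquad r(c)=2U'(c)=\frac{\mathbb E[g^2;\,|g|>\sqrt{1-c}\,\eta]}{(1-c)^2}.$$

This $r(c)$ is the residual overlap of [5]. From $\mathbb E[g^2;|g|>\theta]=2\theta\varphi(\theta)+2\bar\Phi(\theta)$ we get

$$e^{c\eta^2/2}\le\frac{r(c)}{2\eta\varphi(\eta)}\le\big(1+O(c+\eta^{-2})\big)\,e^{c\eta^2/2},\tag{7}$$

where the upper bound is for $c\le1/2$. By (6), with high probability and for all $\mu$ at once,

$$-H(\xi^\mu)/N=\tfrac12+\alpha U(0)+o(1).\tag{8}$$

## 3. A control approach

### 3.1. Barriers below the capacity

We prove Theorem 1(a) by turning the RS energy into a bound. Gaussian comparison was used in this way for the Hopfield model in [13].

By symmetry take $\mu=1$ and $\xi^1=(1,\dots,1)$. Let $\mathcal S$ be the sphere in the theorem, and put $z=\sqrt L$ and $a=2\varphi(z)$. Consider

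$$X=\max_{\sigma\in\mathcal S}\sum_{\mu\ge2}u_K(x_\mu(\sigma)).$$

*Gaussian patterns.* Making the entries of the patterns $\mu\ge2$ standard normal changes $\mathbb EX$ by $o(N)$. To see this, smooth $u_K$ and replace the maximum by $\lambda^{-1}\ln\sum_\sigma e^{\lambda(\cdot)}$ with a large fixed $\lambda$. The error is an arbitrarily small multiple of $N$. The third derivative of the resulting function in any one entry is $O(N^{-3/2})$. Replacing the $O(N^2)$ entries one at a time therefore costs $O(\sqrt N)$, as in [14].

*Comparison.* Let $\Xi$ be the Gaussian pattern matrix, $\hat\sigma=\sigma/\sqrt N$, and $G,G'$ independent standard normal vectors. On $\mathcal S\times[-K,K]^{p-1}$ compare the processes

$$y\cdot\Xi\hat\sigma-\sum_\mu V(y_\mu)\qquad\text{and}\qquad |y|_2\,G\cdot\hat\sigma+G'\cdot y-\sum_\mu V(y_\mu).$$

They have the same mean. The variance of an increment of the second exceeds that of the first by

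$$(|y|_2-|y'|_2)^2+2(1-\hat\sigma\cdot\hat\sigma')(|y|_2|y'|_2-y\cdot y')\ge0 .$$

The Sudakov–Fernique inequality [15] states that under these two conditions the second Gaussian process has the larger expected maximum.

Let $A=\max_{\mathcal S}G\cdot\hat\sigma$. It is attained by flipping the $\lfloor\delta N\rfloor$ lowest coordinates of $G$, so $\mathbb EA^2/N\to a^2$. For $0<c<1$ use $|y|_2A\le c|y|_2^2/2+A^2/(2c)$ and

$$\max_y\{gy+cy^2/2-V(y)\}=\tfrac12\big(g^2/(1-c)-\eta^2\big)_+ .$$

This maximization reproduces the Maxwell construction of [5]. We obtain, for every $K$,

$$\limsup_{N\to\infty}\mathbb EX/N\le a^2/(2c)+\alpha U(c).\tag{9}$$

By section 2, $X/N$ concentrates exponentially around its mean.

*Removing the truncation.* Write $x_\mu(\sigma)=x_\mu(\xi^1)-\Delta_\mu$. Then

$$(u-u_K)(x_\mu(\sigma))\le(|x_\mu(\xi^1)|-K/2)_+^2+(|\Delta_\mu|-K/2)_+^2 .$$

For large $K$ the first terms add up to at most $\varepsilon N$, by (6). Hoeffding's inequality gives $\Pr(|\Delta_\mu|>s)\le2e^{-s^2/(8\delta)}$. Hence $\mathbb E\exp[(|\Delta_\mu|-K/2)_+^2/(16\delta)]\to1$ as $K\to\infty$, uniformly in $N$. Now apply Markov's inequality and a union bound over the at most $e^{N\delta\ln(e/\delta)}$ points of $\mathcal S$. For large $K$ the second terms add up to at most $32N\delta^2\ln(e/\delta)$ on all of $\mathcal S$, except with exponentially small probability.

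*Evaluation.* Choose $c=az$. Then $c\eta^2/2=(8/\sqrt{2\pi}+o(1))/L$ as $\eta\to\infty$, and (7) gives $\alpha r(c)\le v(1+4/L)$. The function $r$ is increasing, $v\le1/(L+7)$, and $\varphi(z)/z\le\delta(1+1/L)$. Therefore

$$\frac{a^2}{2c}+\alpha[U(c)-U(0)]\le\frac{\varphi(z)}z\Big(1+\frac{L+4}{L+7}\Big)\le\delta\Big(2-\frac1L+O(L^{-2})\Big).$$

On $\mathcal S$ the first pattern contributes $\frac12-2\delta+2\delta^2+o(1)$ to $-H/N$. Together with (8) this yields

$$\frac{H(\sigma)-H(\xi^1)}N\ge\delta\Big(\frac1L-O(L^{-2})-2\delta-32\delta\ln\frac e\delta\Big)-3\varepsilon .$$

For large $\eta$ and small $\varepsilon$ the right side exceeds $\delta/(2L)$. The exceptional probability is exponentially small, so the bound holds for all $p$ patterns at once. ∎

### 3.2. Comparison with the replica symmetric capacity

The zero temperature RS equations of [5] can be written, with a parameter $z>0$, as

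$$m=2\Phi(z)-1,\qquad c=2z\varphi(z)/m,\qquad \alpha=m^2/(z^2r(c)).$$

The RS capacity $\alpha_c^{(RS)}$ is the largest value of $\alpha$ on this curve.

For $z\le1$ we have $c\ge e^{-1/2}$ and $z\ge m$, so $1/v$ is exponentially large by (7). For $z\ge1$ write $z^2=L+w$. Then (7) gives

$$\frac1v\ge z^2+\eta^2z^3\varphi(z)=L+w+\frac1{\sqrt{2\pi}}\Big(\frac{z^2}{\ln\eta}\Big)^{3/2}e^{-w/2}.$$

For bounded $w$ this is an equality up to $o(1)$. If $|w|\to\infty$, the right side minus $L$ diverges. Minimizing $w+8e^{-w/2}/\sqrt{2\pi}$ we find

$$\alpha_c^{(RS)}=\alpha\big[2+\ln(8/\pi)+o(1)\big].$$

Theorem 1 thus implies $\alpha_c/\alpha_c^{(RS)}=1+O(1/\ln\eta)$.

The situation is different for the spin-glass solution $m=0$. Its RS energy per neuron is $-\min_c\{1/(\pi c)+\alpha U(c)\}$. In the setting of Theorem 2, $\alpha U(c)$ tends to $0$ for $c<1-\gamma$ and to $\infty$ for $c>1-\gamma$. This energy therefore tends to $-1/[\pi(1-\gamma)]$. It crosses $-1/2$ at $\gamma=1-2/\pi$ and diverges as $\gamma\to1$, whereas the true limit (4) never goes below $-\ln2$.

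### 3.3. Steering the noise

The first lemma produces one step of a controlled diffusion. It uses the familiar principle that about $e^D$ samples from one law suffice to simulate a sample from another at relative entropy $D$ (see, e.g., [16]).

**Lemma 1.** *Fix $0<\gamma\le1$ and $T>0$. Take a pool of at least $\alpha'N$ patterns, with $\liminf_{\eta\to\infty}2\eta^{-2}\ln\alpha'\ge\gamma$. Let $b\in[-1,1]^N$ and $0\le\tau\le T$. From the pool and independent randomization one can construct weights $y$ supported on the pool, with $|y_\mu|\le\eta^2$, and a standard normal vector $G\in\mathbb R^N$, with the following property. For every $\varepsilon>0$, typically and uniformly in $b$ and $\tau$,*

$$\|h(y)-\tau b-\sqrt\tau\,G\|_1\le\varepsilon,\qquad C(y)\le\frac\tau2\Big(1+\frac{\|b\|_2^2}\gamma\Big)+\varepsilon .\tag{10}$$

*For $\tau=0$ one has $y=0$.*

We call $y$ a *block* with parameters $(\tau,b)$.

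*Proof.* Put

$$\gamma'=\min\{\gamma,2\eta^{-2}\ln\alpha'\}-4\eta^{-1/2},\qquad \ell^2=\frac{\gamma'\eta^2}{\|b\|_2^2+\eta^{-2}},\qquad k=\Big\lfloor\frac{\tau N}{\ell^2}\Big\rfloor,\qquad s=\ell\|b\|_2 .$$

Then $\gamma'\to\gamma$, $\ell\le\eta^2$ and $s^2\le\gamma'\eta^2$. For large $\eta$ also $k\le N$.

Let $Q$ be the product law on $\{\pm1\}^N$ with means $\ell b_i/\sqrt N$. Its density with respect to the uniform law is $\Lambda(\xi)=\prod_i(1+\ell b_i\xi_i/\sqrt N)$. Under $Q$, as $N\to\infty$, $\ln\Lambda$ has mean $s^2/2+o(1)$ and variance $s^2+o(1)$. Let $A=\exp(\gamma'\eta^2/2+\eta^{3/2})$. By Chebyshev's inequality, $q=Q(\Lambda\le A)\ge1-O(1/\eta)$.

Form $k$ disjoint groups of $\lfloor\alpha'\rfloor$ patterns. In each group accept every pattern independently with probability $\Lambda\mathbf 1\{\Lambda\le A\}/A$. Take the first accepted pattern, if there is one, and keep it with probability $q$. Some pattern is accepted with probability $\pi\ge1-\exp(-\lfloor\alpha'\rfloor q/A)$, which tends to one because $\alpha'/A\ge e^{\eta^{3/2}}$. Give each kept pattern the weight $\ell$. The cost is at most

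$$\frac{k(\ell^2+\eta^2)}{2N}\le\frac\tau2\Big(1+\frac{\|b\|_2^2+\eta^{-2}}{\gamma'}\Big),$$

as required.

The pattern kept from group $j$ has the defective law $\pi Q(\,\cdot\,;\Lambda\le A)$, which is dominated by $Q$. Let $\Omega_j$ be the event that nothing is kept. Its probability $\omega=1-\pi q$ tends to zero. On $\Omega_j$ draw an auxiliary vector from the normalized remainder of $Q$. This gives independent vectors $\zeta^1,\dots,\zeta^k$ of law exactly $Q$, which equal the kept patterns outside the events $\Omega_j$.

The vector $\tilde h=\ell N^{-1/2}\sum_j\zeta^j$ has independent coordinates. Each is a sum of independent terms of size at most $\eta^2/\sqrt N$, with mean $\tau b_i+o(1)$ and variance $\tau+o(1)$. By the central limit theorem and a quantile coupling in each coordinate, there is a standard normal $G$ with $\mathbb E\|\tilde h-\tau b-\sqrt\tau G\|_1\to0$, uniformly in $b$ and $\tau$.

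It remains to bound $\tilde h-h(y)=\ell N^{-1/2}\sum_j\zeta^j\mathbf 1_{\Omega_j}$. For a Euclidean unit vector $n$,

$$\big(\mathbb E\,n\cdot\zeta^j\mathbf 1_{\Omega_j}\big)^2\le\omega\,\mathbb E(n\cdot\zeta^j)^2\le\omega(1+s^2).$$

Since the groups are independent,

$$\mathbb E\|\tilde h-h(y)\|_2^2\le\frac{\ell^2}N\Big[k\omega+\frac{k^2\omega(1+s^2)}N\Big]\le\tau\omega\big[1+\tau(\ell^{-2}+1)\big]\to0 .$$

Markov's inequality completes the proof. ∎

If $b$ is random but independent of the pool, we apply the lemma conditionally on $b$.

We now stack blocks. For $\beta<\infty$ the function $f_t(x)$ in (3) satisfies

$$\partial_tf=\tfrac12\big(f''+\gamma f'^2\big),\qquad|f'|\le1,\tag{11}$$

and all its partial derivatives are bounded. The drift $\gamma f'$ is the optimal control for this equation [17, 18]. Following such a drift in small steps is also the idea behind the spin-glass algorithms of [19, 20].

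**Lemma 2.** *Fix $\beta<\infty$, $0<\gamma\le1$, $0\le t\le T$, $\varepsilon>0$ and an integer $n\ge1$. Put $\tau=t/n$ and $t_k=t-k\tau$. Let $y^0,\dots,y^n$ be random weight vectors with disjoint supports, and set*

$$h^k=h(y^0+\dots+y^k),\qquad b^k=\gamma f'_{t_{k-1}}(h^{k-1}).$$

*Suppose that each $y^k$ with $k\ge1$ typically satisfies (10) with $b=b^k$ and a standard normal $G^k$ independent of $h^{k-1}$. Then $y=\sum_ky^k$ typically satisfies*

$$\langle f_0(h(y))\rangle-C(y)\ge\langle f_t(h^0)\rangle-C(y^0)-\frac t2-\frac{c_1}{\sqrt n}-2n\varepsilon,\tag{12}$$

*where $c_1$ depends only on $\beta$, $\gamma$ and $T$.*

*Proof.* For real $x$ and $b=\gamma f'_{t_{k-1}}(x)$, Taylor's formula and (11) give

$$\mathbb Ef_{t_k}(x+\tau b+\sqrt\tau g)-\frac\tau2\Big(1+\frac{b^2}\gamma\Big)=f_{t_{k-1}}(x)-\frac\tau2+O(n^{-3/2}),$$

uniformly in $x$. Given $h^{k-1}$, the average $\langle f_{t_k}(h^{k-1}+\tau b^k+\sqrt\tau G^k)\rangle$ has variance at most $\tau/N$. Since $f_{t_k}$ is 1-Lipschitz, (10) shows that typically

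$$\langle f_{t_k}(h^k)\rangle-C(y^k)\ge\langle f_{t_{k-1}}(h^{k-1})\rangle-\tau/2-O(n^{-3/2})-2\varepsilon .$$

Summing over $k$ gives (12). ∎

The last lemma turns a chain of weights into a path of neurons. Write $\mathcal E(y)=\|h(y)\|_1-C(y)$, and let $\operatorname{sgn}0=1$.

**Lemma 3.** *Let $y^{(0)},\dots,y^{(J)}$ satisfy $\mathcal E(y^{(j)})\ge e_0$ and $\|h(y^{(j+1)})-h(y^{(j)})\|_1\le\rho$. Then there is a path of at most $JN$ steps from $\operatorname{sgn}h(y^{(0)})$ to $\operatorname{sgn}h(y^{(J)})$ on which every $\sigma$ satisfies $\langle\sigma h(y^{(j)})\rangle-C(y^{(j)})\ge e_0-2\rho$ for some $j$.*

*Proof.* Flip, in increasing order, the sites at which two consecutive fields differ in sign. At such a site $|h_i(y^{(j)})|\le|h_i(y^{(j+1)})-h_i(y^{(j)})|$. ∎

### 3.4. Loss of the barriers above the capacity

We prove Theorem 1(b). Condition on $\xi^1$ and $\xi^2$; all estimates are uniform in them. Define $\alpha_{\rm I}$ and $\alpha_{\rm II}$ by

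$$\alpha_{\rm I}\,\mathbb E[g^2;|g|>\eta]=\kappa_0:=\frac1{L-11},\qquad\alpha_{\rm II}=\frac{\alpha_{\rm I}}L .$$

Since $(1+1/L)/(L-11)<1/(L-12)$, we have $\alpha_{\rm I}+\alpha_{\rm II}<\alpha$. Divide the patterns $\mu\ge3$ into a group I of size $\lfloor\alpha_{\rm I}N\rfloor$, a group II of size $\lfloor\alpha_{\rm II}N\rfloor$, and a remainder III.

The path leaves $\xi^1$ using group I alone. This gains an amount of energy per neuron that does not vanish as $\eta\to\infty$. The gain then pays for the errors made in crossing over to $\xi^2$ with blocks from group II.

**Step 1: leaving the pattern.** We use the SDS rule at $\xi^1$ with a variable threshold $\theta$, parametrized by

$$\kappa=\kappa(\theta)=\alpha_{\rm I}\,\mathbb E[g^2;|g|>\theta]\in[0,1].$$

Let $w^\kappa$ give the weight $\sqrt N$ to pattern 1, and the weight $x_\mu\mathbf 1\{|x_\mu|>\theta\}$ to each $\mu$ in group I, where $x_\mu=x_\mu(\xi^1)$.

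As $N\to\infty$, the empirical law of the coordinates of $\xi^1h(w^\kappa)$ tends to $\mathcal N(1+\kappa,\kappa)$. For $\kappa'<\kappa$, that of $\xi^1[h(w^\kappa)-h(w^{\kappa'})]$ tends to $\mathcal N(\kappa-\kappa',\kappa-\kappa')$. Both limits hold in probability for Lipschitz test functions.

To check this, take $\xi^1=(1,\dots,1)$ and let $\chi(x)$ be $x$ restricted to the relevant range of $|x|$. The pairs $\chi(x_\mu)(\xi_1^\mu,\xi_2^\mu)$ are independent and identically distributed, with bounded third moments. Exchangeability of the sites gives

$$\mathbb E\,\chi(x_\mu)\xi_1^\mu=\frac{\mathbb E\chi(x_\mu)^2}{\sqrt N},\qquad \mathbb E\,\chi(x_\mu)^2\xi_1^\mu\xi_2^\mu=\frac{\mathbb E\chi(x_\mu)^2(x_\mu^2-1)}{N-1}.$$

By the central limit theorem, any two coordinates of the field converge to independent normal variables with the stated law. Their second moments are bounded, and the claim follows.

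For $\kappa\le\kappa_0$, (6) gives $C(w^\kappa)\le\frac12+\kappa+o(1)$. For $\kappa_0\le\kappa\le1$ we obtain

$$C(w^\kappa)\to\tfrac12+\kappa-\alpha_{\rm I}U(0)+D(\kappa),\qquad\mathcal E(w^\kappa)\to\tfrac12+\alpha_{\rm I}U(0)+S(\kappa)-D(\kappa),\tag{13}$$

where

$$S(\kappa)=2\,\mathbb E(\sqrt\kappa\,g-1-\kappa)_+,\qquad D(\kappa)=\tfrac12\alpha_{\rm I}\,\mathbb E[\eta^2-g^2;\,\theta<|g|\le\eta].$$

We show that $S\ge D$ on $[\kappa_0,1]$. Put $\Delta=1/\kappa_0-1/\kappa$, so that $\kappa-\kappa_0=\kappa\kappa_0\Delta$ and $\kappa/\kappa_0\le1+\Delta$. For $\theta\ge1$ we have $-d\ln\kappa/d\theta\ge\theta/2$. Hence $\eta^2-\theta^2\le4\ln(\kappa/\kappa_0)\le4\ln L$. In particular the value $\kappa=1$ is reached while $\theta^2\ge\eta^2/2$. It follows that

$$D\le\frac{\eta^2-\theta^2}{2\theta^2}(\kappa-\kappa_0)\le\frac4{\eta^2}\min\{\kappa^2\kappa_0\Delta^2,\ \ln L\}.\tag{14}$$

Next use the Mills ratio bound $\mathbb E(g-s)_+\ge\varphi(s)/(s^2+3)$ with $s^2=1/\kappa+2+\kappa$. Since $s^2\le1/\kappa+3$ and $s^2+3\le7/\kappa$, it gives $S\ge\kappa^{3/2}e^{-1/(2\kappa)}/40$. For $\Delta>0$ we therefore have

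$$\frac SD\ge\frac1{160}\cdot\frac{\eta^2e^{-1/(2\kappa_0)}}{\kappa_0^{3/2}}\cdot\frac{e^{\Delta/2}}{\Delta^2\sqrt{1+\Delta}}.$$

The middle factor tends to $8e^{11/2}>1900$. The last one exceeds $1/6$, because $e^{2\Delta/5}/\Delta^2\ge e^2/25$ and $e^{\Delta/10}/\sqrt{1+\Delta}\ge e^{2/5}/\sqrt5$. Thus $S\ge D$ for large $\eta$.

Now fix $\varepsilon>0$. At $\sigma=\xi^1$ the quantity $\langle\sigma h(w^{\kappa_0})\rangle-C(w^{\kappa_0})$ tends to $\frac12+\alpha_{\rm I}U(0)$. It does not decrease as the neurons are aligned one by one with $h(w^{\kappa_0})$. After doing so, apply Lemma 3 to a fine finite grid of values of $\kappa$ in $[\kappa_0,1]$. With high probability we obtain a path of length $O(N)$ from $\xi^1$ to $\operatorname{sgn}h(w^1)$ on which every $\sigma$ satisfies

$$\langle\sigma h(w^\kappa)\rangle-C(w^\kappa)\ge\tfrac12+\alpha_{\rm I}U(0)-\varepsilon\tag{15}$$

for some $\kappa$ in the grid. The same construction at $\xi^2$ gives weights $\bar w^\kappa$ and a path from $\xi^2$ to $\operatorname{sgn}h(\bar w^1)$.

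**Step 2: a route from $w^1$ to $\bar w^1$.** Take $\gamma=1$, $\beta=1000$ and $T=14$ in section 3.3. From $f_0(x)\ge|x|$ and $e^{|x|}\ge2\cosh x-1$ we get

$$f_t(x)-t/2\ge\max\{|x|,\ \ln2\cosh x-e^{-t/2}\}.\tag{16}$$

We move the pair $(y^0,t)$ and follow the main term $\langle f_t(h(y^0))\rangle-C(y^0)-t/2$ of (12). By (13) and (14), $C(w^\kappa)\le\frac12+\kappa+o(1)$ when $N\to\infty$ and then $\eta\to\infty$. The following bounds refer to this limit.

1. With $y^0=w^1$, raise $t$ from $0$ to $T$. The term is at least $\mathbb E|2+g|-\frac32>0.5169$.
2. With $t=T$ and $y^0=w^\kappa$, lower $\kappa$ from $1$ to $0$. By (16) and Jensen's inequality the term is at least $\ln2\cosh(1+\kappa)-\frac12-\kappa-e^{-7}\ge\frac12+\ln(1+e^{-4})-e^{-7}>0.517$.
3. With $t=T$, lower the only remaining weight $y_1=m\sqrt N$ from $m=1$ to $m=0$. The term is at least $\ln2\cosh m-m^2/2-e^{-7}>0.62$.
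4. Run these three stages backwards for pattern 2, ending at $(\bar w^1,0)$.

Given an integer $M$, discretize this route so that each step changes $t$ by at most $M^{-1/2}$ and typically changes $h(y^0)$ by at most $M^{-1/2}$ in $\|\cdot\|_1$. By the limit laws of step 1, the number $J$ of steps can be chosen to depend on $M$ only. Typically the main term exceeds $0.516$ at all these points.

**Step 3: carrying the blocks along.** Lemma 2 supplies good weights at each point of the route, but the weights at neighbouring points need not be close. We therefore renew the blocks a little at a time, and the later ones much more often than the earlier ones.

Above $y^0$, which we call level 0, place $n$ levels with $M$ slots each. Every slot holds one block, and $y^k$ is the sum of the blocks on level $k$. The quantities $\tau$, $h^k$ and $b^k$ are those of Lemma 2, computed from the current weights and the current $t$. Initially $t=0$ and all blocks are zero.

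To *renew* a slot on level $k$ is to replace its block by one with parameters $(\tau/M,b^k)$, made from a pool not used before. Define a procedure recursively.

> $\mathcal R(k)$: for each of the $M$ slots on level $k$ in turn, renew it and then, if $k<n$, execute $\mathcal R(k+1)$.

After each step along the route we execute $\mathcal R(1)$. Call the route steps and the renewals *moves*. Their order is deterministic, and their number $J(1+M+\dots+M^n)$ is independent of $\eta$ and $N$. Since $2\eta^{-2}\ln\alpha_{\rm II}\to1$, group II can be divided into enough pools for Lemma 1 with $\gamma=1$. We may also intersect the typical events belonging to all moves. At the end $t=0$, so all blocks are zero again. The total weight vector thus runs through a chain from $w^1$ to $\bar w^1$.

We check the hypothesis of Lemma 2 after an arbitrary move. The implied constants below do not depend on $n$, $M$, $\eta$ or $N$.

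Typically, a move changes each $h^k$ by $O(M^{-1/2})$ in $\|\cdot\|_1$. Between two consecutive executions of $\mathcal R(k)$ there is at most one move on each lower level, and during $\mathcal R(k)$ there is none. So every block on level $k$ has seen at most $k$ moves on lower levels since it was made, at most one of them on level 0. As $f'$ is Lipschitz in both variables, the parameters $(\tau_l,b_l)$ of the $M$ blocks now on level $k$ satisfy

$$|\tau_l-\tau/M|\le M^{-3/2},\qquad\|b_l-b^k\|_1=O(nM^{-1/2}).\tag{17}$$

Let $\mathcal F$ be generated by group I and by all pools and randomizations assigned, at any time, to the levels below $k$. No level depends on the levels above it. Hence $h^{k-1}$ and all $b_l$ are $\mathcal F$-measurable, while the $\tau_l$ are deterministic. Given $\mathcal F$, the normal vectors $G_l$ of the $M$ blocks are independent and standard. Thus $\sum_l\sqrt{\tau_l}\,G_l=\sqrt{\tau'}\,G^k$, where $\tau'=\sum_l\tau_l$ and $G^k$ is standard normal and independent of $h^{k-1}$. (If $\tau'=0$, take any such $G^k$.) Moreover $|\sqrt{\tau'}-\sqrt\tau|\le M^{-1/4}$.

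Apply Lemma 1 to each block with error $M^{-2}$ and use (17). This shows that $y^k$ typically satisfies (10) with $b=b^k$ and error $O(nM^{-1/4})$. The total error in (12) is therefore $O(n^{-1/2}+n^2M^{-1/4})$.

Choose $n$ and then $M$ so that this error is below $0.002$ and each move changes the field by less than $0.001$. Since $f_0(x)\le|x|+0.001$, typically $\mathcal E\ge0.513$ along the whole chain. Lemma 3 gives a path of length $O(N)$ from $\operatorname{sgn}h(w^1)$ to $\operatorname{sgn}h(\bar w^1)$ on which every $\sigma$ satisfies

$$\langle\sigma h(y)\rangle-C(y)\ge0.51\ge\tfrac12+(\alpha_{\rm I}+\alpha_{\rm II})U(0)\tag{18}$$

for some $y$ in the chain. The last inequality holds for large $\eta$, because $(\alpha_{\rm I}+\alpha_{\rm II})U(0)\le\kappa_0$.

Steps 2 and 3 involve neither $\alpha$ nor the $\varepsilon$ of (15). So there is an absolute $\eta_0$ such that, for $\eta\ge\eta_0$ and all large $N$, this path exists with probability at least $3/4$.

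**Step 4: conclusion.** Fix $\eta\ge\eta_0$ and join the three paths. For $K\ge\eta^2$ let $H_K$ be the energy with $u$ replaced by $u_K$ for $\mu\ge3$, so that $H\le H_K$.

Among the patterns $\mu\ge3$, weights larger than $K$ in absolute value occur only in group I. Deleting them lowers the cost. By step 1 it changes the field by at most $\kappa(K)+\sqrt{\kappa(K)}+o(1)$ in $\|\cdot\|_1$, which is less than $\varepsilon$ for large $K$. Take $K$ so large that also $\alpha\,\mathbb E(u-u_K)(g)\le\varepsilon$.

The two outer paths are independent of groups II and III, and the middle path is independent of group III. As the paths have length $O(N)$, (6) gives the contribution of these unused groups at all their points simultaneously. Adding it to (15) and (18), we find that

$$\Gamma:=\max_{\text{paths }\xi^1\to\xi^2}\ \min_{\sigma\text{ on the path}}\frac{-H_K(\sigma)}N\ \ge\ \tfrac12+\alpha U(0)-4\varepsilon$$

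with probability at least $1/2$ for large $N$.

By section 2, $\Gamma$ concentrates exponentially. The same bound with $5\varepsilon$ therefore fails only with exponentially small probability, and it holds for all pairs of patterns at once. By (8), $\max_{\mu\ne\nu}B_{\mu\nu}\le6\varepsilon$ with high probability. Since $\varepsilon$ is arbitrary, Theorem 1(b) follows. ∎

### 3.5. The free energy

We first prove Theorem 2(a) for $1\le\beta<\infty$.

*Lower bound.* Summing (5) over $\sigma$ in the exponent gives $F_N\ge\langle f_0(h(y))\rangle-C(y)$ for every $y$. Let $(m,t)$ maximize (3), and let $y^0$ consist of the single weight $y_1=m\sqrt N$. Divide the other patterns into $n$ pools. Construct $y^1,\dots,y^n$ successively, with $y^k$ a block with parameters $(t/n,b^k)$. Since $f_t$ is even, Lemma 2 shows that typically $F_N\ge P(\beta,\gamma)-\varepsilon$ if $n$ is large.

*Upper bound.* We use a fractional moment, as one does for the random energy model [21]. As in [11], large and small weights are treated separately.

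Fix $\gamma_1\in(\gamma,1)$ and put $\lambda=(1-\gamma_1)/2$. By Hoeffding's inequality,

$$\mathbb E\exp\big(\lambda x_\mu^2\mathbf 1\{|x_\mu|>\eta\}\big)\le1+O(e^{-\gamma_1\eta^2/2}).$$

For large $\eta$ the $p$th power of this is at most $2^N$. A union bound shows that, with high probability, $\sum_\mu x_\mu^2\mathbf 1\{|x_\mu|>\eta\}\le2N/\lambda$ for all $\sigma$.

Given $\sigma$, let $y_\mu$ be the integer nearest to $x_\mu$ if $|x_\mu|>\eta$, and zero otherwise. Then $y$ belongs to $\mathcal Y=\{y\in\mathbb Z^p:|y|_2^2\le RN\}$ with $R=8/\lambda$. If $\#y$ denotes the number of nonzero weights,

$$-H(\sigma)\le\sigma\cdot h(y)-\tfrac12|y|_2^2-\tfrac12(\eta^2-1)\,\#y .$$

Write $y=y'+y''$, where $y'$ contains the at most $RN^{1/3}$ weights with $|y_\mu|>N^{1/3}$. Put $h'=h(y')$, $h''=h(y'')$ and $t(y)=|y''|_2^2/N$. With high probability $|\xi^\mu\cdot\xi^\nu|\le N^{3/5}$ for all $\mu\ne\nu$. Gershgorin's theorem then gives $\sum_ih_i'^2\le|y'|_2^2+o(N)$, uniformly on $\mathcal Y$. Hence the partition function is at most $e^{o(N)}\tilde Z$, where

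$$\tilde Z=\sum_{y\in\mathcal Y}e^{-\beta(\eta^2-1)\#y/2}\prod_i\exp\beta\Big[f_0(h_i'+h_i'')-\frac{h_i'^2+t(y)}2\Big].$$

For fixed $y$, the variables $h_i'$ and $h_i''$ are all independent. Each $h_i''$ is a sum of random signs with coefficients at most $N^{-1/6}$, of variance $t(y)\le R$. The functions $x\mapsto e^{\gamma_1[f_0(m+x)-f_0(m)]}$ and their first derivatives are bounded by $e^{|x|}$ for all $m$. The central limit theorem and Hoeffding's inequality therefore give

$$\mathbb E\,e^{\gamma_1f_0(m+h_i'')}=(1+o(1))\,\mathbb E\,e^{\gamma_1f_0(m+\sqrt{t(y)}\,g)},$$

uniformly in $m$ and $y$. Apply this with $m=h_i'$ and use the subadditivity of $x\mapsto x^{\gamma_1/\beta}$. We obtain

$$\mathbb E\tilde Z^{\gamma_1/\beta}\le e^{\gamma_1NP(\beta,\gamma_1)+o(N)}\sum_{y\in\mathcal Y}e^{-\gamma_1(\eta^2-1)\#y/2}.$$

Insert the factor $\exp[(RN-|y|_2^2)/\eta^2]\ge1$ in the last sum and extend the sum to $\mathbb Z^p$. This bounds it by

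$$e^{RN/\eta^2}\big(1+2\eta\,e^{-\gamma_1(\eta^2-1)/2}\big)^p\le e^{\gamma_1\varepsilon N}$$

for large $\eta$. By Markov's inequality, $F_N\le P(\beta,\gamma_1)+2\varepsilon$ with high probability. Now let $\gamma_1\downarrow\gamma$.

*Other temperatures.* Both $F_N(\beta)$ and $P(\beta,\gamma)$ are within $\beta^{-1}\ln2$ of their values at $\beta=\infty$, which settles that case. At $\beta=1$, Jensen's inequality gives $f_t(m)\le\ln2\cosh m+t/2$, so $P(1,\gamma)=\ln2$. For $\beta\le1$ we have $\ln2\le\beta F_N(\beta)\le F_N(1)$, because $H\le0$. This proves part (a).

*Zero temperature.* Let $W=\mathbb E\,e^{\gamma|m+\sqrt tg|}$ and $\Psi=\gamma^{-1}\ln W-(m^2+t)/2$. The maximum of $\Psi$ is $1/2$ on the axis $t=0$ and $e(\gamma)$ on the axis $m=0$. To prove (4) it suffices to show that every critical point with $m,t>0$ is a saddle.

Put $x=m/\sqrt t$ and $s=\gamma\sqrt t$. We have $2W_t=W_{mm}=\gamma^2W+2\gamma\varphi(x)/\sqrt t$. At a critical point

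$$W_m=\gamma mW,\qquad W_{mm}=\gamma W,\qquad2\varphi(x)/\sqrt t=(1-\gamma)W.\tag{19}$$

Differentiating once more we find there, with $d=\gamma+1/t$,

$$\Psi_{mm}=-\gamma m^2,\qquad\Psi_{mt}=-\tfrac12(1-\gamma)md,\qquad\Psi_{tt}=-\tfrac14(1-\gamma)(d-x^2/t).$$

With $X=sx$ and $Y=s^2+\gamma$, the Hessian determinant is

$$\frac{\gamma(1-\gamma)m^2}{4ts^2}\,\big[Y(Y-1)-X^2\big].\tag{20}$$

Let $\mathcal M=\Phi/\varphi$. Direct integration gives

$$W=\varphi(x)[\mathcal M(s+x)+\mathcal M(s-x)],\qquad W_m=\gamma\varphi(x)[\mathcal M(s+x)-\mathcal M(s-x)].$$

So (19) implies $(1-\gamma)\mathcal M(s\pm x)=\gamma/s\pm x$. In other words, the function $(\gamma/s+w)\varphi(s+w)-(1-\gamma)\Phi(s+w)$ vanishes at $w=\pm x$. Its derivative is $-w(w+Y/s)\varphi(s+w)$. Integrating over $[-x,x]$ we get

$$\int_0^x(sw\coth sw-Y)\,w\sinh(sw)\,\varphi(w)\,dw=0 .$$

Hence $1<Y<X\coth X$, and

$$Y(Y-1)<X^2+\frac{X^2}{\sinh^2X}-X\coth X<X^2 .$$

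The determinant (20) is negative, which proves (4).

Finally, $f_t(0)$ is strictly increasing in $\gamma$ for $t>0$, and so is $e(\gamma)$. Jensen's inequality and $\ln[2\Phi(s)]\le s\sqrt{2/\pi}$ give $1/\pi\le e(\gamma)\le1/[\pi(1-\gamma)]$, so $e\to1/\pi$ as $\gamma\to0$. Since $e(\gamma)\le\gamma^{-1}\ln2$, taking $t$ large in (4) shows that $e\to\ln2$ as $\gamma\to1$. ∎

## 4. Concluding remarks

For large threshold the energy barriers between the patterns of the SDS-model disappear at $\alpha_c\sim\sqrt{\pi/2}\,e^{\eta^2/2}/(4\eta\ln\eta)$. The RS equations of [5] reproduce this law and its first correction, in spite of their negative entropy. They do not reproduce the loading at which the patterns stop being lowest in energy. In the limit $\eta\to\infty$ that loading is $\exp[(\gamma_*+o(1))\eta^2/2]$, which exceeds the RS estimate by a factor exponential in $\eta^2$.

The lower bound in Theorem 2 is constructive. A randomized procedure that passes once through the patterns typically finds a configuration within $\varepsilon N$ of the ground state energy, also in the spin-glass range $\gamma_*<\gamma<1$.

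Three limitations should be kept in mind.

- The results are asymptotic in $\eta$. The value of $\eta_0$ given by the proof is very large, and nothing is claimed for the range $\eta\le1$ studied numerically in [5].
- Barriers are measured from the energy of the pattern, as in [6]. Theorem 1(b) does not exclude local minima near a pattern, and it does not say that the dynamics finds the connecting path.
- We have shown that the relative difference between $\alpha_c$ and $\alpha_c^{(RS)}$ tends to zero. The absolute difference may still grow, as expected in [5] for the first-step breaking correction. Any effect of replica symmetry breaking on $\alpha_c$ is confined to the bounded constant $a$ in (2), whose exact value remains open.
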